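# Spatial principal components and regression with known loadings: The limiting Le Cam distance for finite-rank Gaussian images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal components of images are often computed by estimating the loadings first and then regressing the images on them. We determine how much information this loses. Consider $I$ independent Gaussian images with $n$ voxels, homoskedastic white noise, and a fixed number of factors with signal-to-noise ratios at least $\vartheta_1,\dots,\vartheta_L$. As $I,n\to\infty$ at arbitrary relative rates, the Le Cam distance to the regression experiment in which the span of the loadings is revealed equals $\operatorname{erf}(\kappa/4)+o(1)$, where

$$\kappa^2=\frac{In}{I+n}\sum_{j=1}^L\Big(\frac1{\vartheta_j}+\frac{n}{I\vartheta_j^2}\Big)^2 .$$

Rescaled principal components attain this distance. If $n/I\to\infty$, the same formula gives the loss from keeping only the leading components. For a known noise level and factors of Sobolev smoothness $r$ in dimension $d$, equivalence with regression holds if and only if the common lower bound on the signal-to-noise ratios is of larger order than $\min\{I^{1/2},n^{1/2},I^{d/(4r+d)}\}$. For a known noise level we also give a sufficient condition for the regression approximation with arbitrary loadings.

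*Keywords:* Asymptotic equivalence; Deficiency; Functional principal component analysis; Image data; Spiked covariance model

*MSC subject classifications:* 62B15, 62H25

## 1. Introduction

Imaging studies record each subject on a grid of up to millions of points. Functional principal component analysis (FPCA) reduces such data to a few spatial factors and their loadings. Its theory usually examines one criterion at a time. Optimal rates for eigenfunctions are studied in [1,7,13,27], and limit laws for norms and linear forms of sample eigenvectors in [5,14,16,22].

Our starting point is the brain imaging study of Li, Huang and Härdle [18]. Their $I=1377$ images have $n=902{,}629$ voxels each, so the covariance matrix is too large to smooth. In the spirit of [15], and of [28] for images, they estimate the loadings from the $I\times I$ inner product matrix. They then regress the images on these loadings and smooth the coefficients. For the pointwise limit of their smoother on a $d$-dimensional grid, they argue that the estimated loadings may be treated as known, under the restriction $I=O(n^{d/4})$. Bai [4] obtains a conclusion of this kind for individual coefficients when $\sqrt I/n\to0$.

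Pointwise limits do not describe what is done with the maps afterwards, such as tuning by cross validation or trimming to regions of interest (ROIs). Two questions therefore remain. When is FPCA as informative as regression with known loadings, for every statistical purpose? And when is nothing lost by discarding the rest of the covariance matrix?

Both are questions about the Le Cam distance [17]. Asymptotic equivalence with a Gaussian white noise model is known for nonparametric regression [8,23], density estimation [21] and functional linear regression [19]. Exact distances are available for normal translation experiments [25]; see also [3]. The closest work on principal components is that of Cai, Ma and Wu [10], who reduce sparse PCA to regression by injecting noise. Their reduction preserves rates but inflates the noise level. We know of no published determination of the Le Cam distance between PCA and regression.

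We work with a fixed number of factors and homoskedastic Gaussian white noise, and we make three contributions. First, for Gaussian loadings we find the limiting distance between FPCA and regression. No eigengap and no relation between $I$ and $n$ is required, and the noise level may be unknown. When $n/I\to\infty$ we also find the limiting loss from keeping only the leading components. Second, for a known noise level we find the necessary and sufficient condition for equivalence over Sobolev classes. Third, again for a known noise level, we show that sufficiently strong factors admit the regression approximation for arbitrary loadings, including dependent and non-Gaussian ones.

Section 2 presents the experiments, the algorithm and the theorems. Section 3 draws consequences for image data and Section 4 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Model and algorithm

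We observe centered images on a common grid of $n$ voxels,

$$Y_{i,\boldsymbol s}=\sum_{j=1}^L\psi_{ij}\phi_j(\boldsymbol s)+\varepsilon_{i,\boldsymbol s},\qquad i\in\{1,\dots,I\}.$$

The number $L$ is fixed, and the factors are orthonormal for the average over voxels. The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the loadings. We call the loadings *Gaussian* if the $\psi_{ij}$ are independent $\mathcal N(0,\gamma_j)$ variables.

Let $\Phi$ have columns $n^{-1/2}\phi_j$ and let $\Psi=(n^{1/2}\psi_{ij})$. Then

$$Y=\Psi\Phi^\top+E,\qquad \Phi^\top\Phi=1. \tag{1}$$

Here and below, a scalar in place of a square matrix means that multiple of the identity. The letter $I$ always denotes the number of images. Put

$$\theta_j=\frac{n\gamma_j}{\sigma^2},\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_L),\qquad \nu=\frac{In}{I+n},\qquad \ell(\theta)=\frac1\theta+\frac n{I\theta^2}.$$

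We compare three experiments, listed in increasing order of information.

- In $\mathcal P$ we observe the best rank-$L$ approximation of $Y^\top Y$ and the total sum of squares $\|Y\|_F^2$.
- In $\mathcal E$ we observe $Y$.
- In $\mathcal F$ we observe $Y$ and the column space of $\Psi$.

Only the column space is revealed in $\mathcal F$, because $\Psi$ itself would disclose the signs of the factors, which $Y$ does not identify.

Let $U$ be a uniformly random orthonormal basis of that column space. Regressing the images on $U$ gives

$$X=U^\top Y=(U^\top\Psi)\Phi^\top+\sigma Z, \tag{2}$$

where $Z$ is an $L\times n$ standard Gaussian matrix independent of $U^\top\Psi$. Thus $X$ consists of $L$ linear combinations of the factors, observed in white noise.

For Gaussian loadings, $X$ is independent of $(U,(1-UU^\top)Y)$, whose law depends only on $\sigma$. Hence $X$ is sufficient in $\mathcal F$ when $\sigma$ is known. Otherwise $X$ and the residual sum of squares are sufficient.

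Let $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$, applied also to random elements through their laws. The deficiency of one experiment relative to another is the infimum, over parameter-free Markov kernels, of the worst-case total variation error in simulating the second from the first. The Le Cam distance $\Delta$ is the larger of the two deficiencies. It bounds the difference between attainable risks for every loss with values in $[0,1]$.

The following algorithm is our kernel. It depends on a number $\omega\in[-1,1]$.

**Algorithm A1.**

Step 1: Compute $YY^\top$. Let $\widehat U$ be a uniformly random orthonormal basis of its leading $L$-dimensional eigenspace.

Step 2: Form the raw factors $\widehat X=\widehat U^\top Y$ and put $T=\widehat X\widehat X^\top$.

Step 3: If $T\succ\{n+(1+\omega)I\}\sigma^2$, set

$$X^*=\{1-(1+\omega)I\sigma^2(T-n\sigma^2)^{-1}\}^{1/2}\widehat X. \tag{3}$$

Otherwise set $X^*=0$.

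Step 4: Apply to $X^*$ any procedure designed for the regression data (2).

**Remark 1.** Up to scale and rotation, Steps 1 and 2 give the raw factors of [18] when the noise variance subtracted there is common to all subjects. Step 3 multiplies each principal component by a number. Since $\widehat X$ is a uniformly rotated square root of $\widehat X^\top\widehat X$, the output can be generated from the observation in $\mathcal P$.

### 2.2. Data-driven implementation

The choice of $\omega$ is governed by the following result, where $\operatorname{erf}(x)=2\pi^{-1/2}\int_0^xe^{-t^2}dt$.

**Proposition 1.** *Let the loadings be Gaussian, let $\sigma$ be known, and let $I,n\to\infty$. If*

$$\rho^2=\sum_{j=1}^L\Big\{I\Big(\frac\omega{\theta_j}+\frac n{I\theta_j^2}\Big)^2+\frac{n(1-\omega)^2}{\theta_j^2}\Big\} \tag{4}$$

*stays bounded, then $d_{\rm TV}(X^*,X)=\operatorname{erf}(\rho/4)+o(1)$.*

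The two terms in (4) measure a distortion of the signal and an inflation of the noise. We balance them by taking

$$\omega=n/(I+n), \tag{5}$$

which involves no unknown quantity. If $\sigma$ is unknown, we replace $\sigma^2$ in Step 3 by

$$\widehat\sigma^2=\frac{\|Y\|_F^2-\operatorname{tr}T}{(I-L)(n-L)}. \tag{6}$$

For smooth factors, let $b_1,\dots,b_n$ be a known orthonormal basis, such as the tensor product cosine basis ordered by frequency. The *truncated algorithm* applies Steps 1–3 to the first $K$ coefficients of the images, with $K$ in place of $n$. It regresses the other coefficients on the resulting $\widehat U$ without rescaling.

**Remark 2.** Omitting Step 3 corresponds to $\omega=-1$. For fixed $\gamma_j$ and $\sigma$, Proposition 1 shows that the uncorrected factors approximate $X$ when $\sqrt I/n\to0$. They fail to do so when $\sqrt I/n$ has a finite positive limit. This is the condition of [4], and the choice (5) removes it.

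### 2.3. Asymptotics

We use three sets of conditions. The bounds $\vartheta_j$ and $\vartheta$ are positive and may depend on $I$ and $n$.

(C1) The loadings are Gaussian and $I,n\to\infty$. The parameter set contains all $\Phi$ with orthonormal columns and all $\Theta$ with $\theta_j\ge\vartheta_j$. Either $\sigma$ is known or it ranges over $(0,\infty)$.

(C2) The loadings are Gaussian, $\sigma$ is known and $I,n\to\infty$. The parameter set consists of all $(\Phi,\Theta)$ such that $\Phi^\top\Phi=1$ and, for every column $\Phi_j$,

$$\theta_j\ge\vartheta,\qquad \sum_{k=1}^nk^{2r/d}\langle\Phi_j,b_k\rangle^2\le C_0.$$

The constants $r>0$, $d\ge1$ and $C_0>L^{2r/d}$ are fixed.

(C3) The noise level $\sigma$ is known, $n\to\infty$, and $I>L$ may be bounded or grow at any rate. The matrix $\Psi$ is deterministic and $\Psi^\top\Psi\succeq I\vartheta\sigma^2$.

**Theorem 1.** *Assume (C1) and put $\kappa^2=\nu\sum_{j=1}^L\ell(\vartheta_j)^2$. Then*

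$$\Delta(\mathcal E,\mathcal F)=\operatorname{erf}(\kappa/4)+o(1),\qquad \Delta(\mathcal P,\mathcal F)=\operatorname{erf}(\kappa/4)+o(1).$$

*If also $n/I\to\infty$, then*

$$\Delta(\mathcal P,\mathcal E)=\operatorname{erf}(\kappa/4)+o(1).$$

*Algorithm A1 with (5), and with (6) when $\sigma$ is unknown, attains these distances up to $o(1)$.*

**Remark 3.** It follows that FPCA and regression are asymptotically equivalent exactly when $\min_j\vartheta_j$ is of larger order than

$$\begin{cases}n^{1/2},& n\le I,\\ I^{1/2},& I\le n\le I^{3/2},\\ n^{1/2}I^{-1/4},& n\ge I^{3/2}.\end{cases}$$

This threshold lies far above the level $\sqrt{n/I}$ at which a sample eigenvalue leaves the noise spectrum [22].

To interpret the formula, take $L=1$ and consider the squared tangent of the angle between the estimated and the true factor. Estimating the loadings multiplies it by about $1+\ell(\theta)$, while its relative standard deviation is about $\sqrt{2/\nu}$. Theorem 1 says that, asymptotically, no decision problem separates the experiments better than this angle does.

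**Theorem 2.** *Assume (C2) and put $\vartheta_*=\min\{I^{1/2},n^{1/2},I^{d/(4r+d)}\}$. Then*

$$\Delta(\mathcal E,\mathcal F)\to0\quad\text{if and only if}\quad\vartheta/\vartheta_*\to\infty .$$

*In that case the truncated algorithm establishes the equivalence, with $K$ and $\omega$ depending only on $I,n,\vartheta$ and $r/d$. If $\vartheta/\vartheta_*\to0$, then $\Delta(\mathcal E,\mathcal F)\to1$.*

**Remark 4.** Any positive smoothness removes the third regime of Remark 3. Smoothness above $d/4$ also lowers the exponent of $I$. For $r=2$ and $d=3$ the threshold is $\min\{I^{3/11},n^{1/2}\}$.

**Theorem 3.** *Assume (C3) and take $\omega=0$. If*

$$\vartheta\big/\max\{n^{1/2},n^{2/3}I^{-1/3}\}\to\infty,$$

*then $d_{\rm TV}(X^*,X)\to0$ uniformly over $\Phi$ and $\Psi$.*

By conditioning, Theorem 3 covers random loadings of any joint law, provided that the bound in (C3) holds with probability tending to one.

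## 3. Applications

### 3.1. Smoothing and recovery of ROIs

In the usual asymptotics for images, the factors keep their strength as the grid is refined.

**Corollary 1.** *In model (1), let $\sigma$ be fixed and known, let $n\to\infty$, and let $I>L$ be arbitrary. Suppose that the smallest eigenvalue of $(I^{-1}\sum_i\psi_{ij}\psi_{ik})_{j,k}$ exceeds a fixed positive constant with probability tending to one. Then the following hold.*

*(a) The $L$ leading unit eigenvectors of $Y^\top Y$ and those of $X^\top X$, taken up to sign, have joint laws at total variation distance $o(1)$.*

*(b) Every statistic of $Y^\top Y$ can be simulated from $\widehat X$ with total variation error $o(1)$.*

Part (a) passes to every measurable function of the eigenvectors. Examples are the cross-validated penalties, the normalized smoothed maps, and the ROIs obtained by trimming both tails of those maps.

Part (b) includes methods that smooth the full sample covariance. Under any bounded loss, each such method is matched asymptotically by a randomized method that sees only $L$ raw maps. Neither part needs smoothness, distinct eigenvalues or an upper bound on $I$.

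### 3.2. Orders of magnitude in an fMRI design

Table 1 evaluates the formula of Theorem 1 at the dimensions used in [18], for nine factors of equal strength. The entries are values of the limit formula under our model. They are not finite-sample bounds or empirical findings.

**Table 1.** The limit formula for $I=1377$, $n=902{,}629$ and $L=9$.

| $\gamma_j/\sigma^2$ | $10^{-2}$ | $10^{-3}$ | $3\times10^{-4}$ | $10^{-4}$ |
|---|---|---|---|---|
| $\kappa$ | 0.013 | 0.21 | 1.4 | 10.2 |
| $\operatorname{erf}(\kappa/4)$ | 0.004 | 0.06 | 0.38 | 1.00 |

The spectral threshold $\theta_j=\sqrt{n/I}$ corresponds to $\gamma_j/\sigma^2\approx2.8\times10^{-5}$. Factors can therefore be visible in the spectrum while their estimated loadings are far from being as good as known ones.

## 4. Conclusions

For finite-rank Gaussian images in white noise, one explicit number determines the limiting cost of not knowing the loadings. When voxels greatly outnumber images, the same number determines the cost of keeping only the leading components.

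Our results assume a common grid and a fixed number of factors. They do not cover infinite Karhunen–Loève expansions, or the unknown subject- and voxel-specific error variances allowed in [18]. We have not determined the limit inside the critical window of Theorem 2. For $n=O(I)$, we have only an upper bound on $\Delta(\mathcal P,\mathcal E)$.

## Appendix A. Detailed proofs

By scale equivariance we take $\sigma=1$. We prove uniform statements along arbitrary parameter sequences, passing to subsequences on which bounded quantities converge. Order symbols for matrices refer to the operator norm. Write $m=I-L$, and let $\mathcal W_a(k)$ be the standard $a\times a$ Wishart law with $k$ degrees of freedom.

We use the following facts.

(F1) The singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$ [11].

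(F2) For fixed $L$ and $V\sim\mathcal W_L(k)$, the matrix $(V-k)/\sqrt k$ converges in total variation to a symmetric matrix $\mathcal G$ as $k\to\infty$. The entries of $\mathcal G$ on and above the diagonal are independent centered normals, with variance 2 on the diagonal and 1 off it [9].

(F3) If $V\sim\mathcal W_a(k)$ with $k\ge a$, and $U$ is an independent $a\times L$ matrix with orthonormal columns, then $(U^\top V^{-1}U)^{-1}\sim\mathcal W_L(k-a+L)$ [20, Theorem 3.2.11].

(F4) Among balls of a given radius, a spherical normal law gives the most mass to the one centered at its mean [2].

The first lemma is an elementary case of the results on image measures in [12].

**Lemma A.1.** *Let $\xi_k\in\mathbb R^q$ converge in total variation to a vector $\xi$ with a density. Let $h_k$ be random measurable maps of $\mathbb R^q$ to itself, independent of $\xi_k$, and let $a\in\mathbb R^q$. Suppose that, for each ball $\mathcal D\subset\mathbb C^q$ centered at zero:*

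*(i) with probability tending to one, $h_k$ extends holomorphically from $\mathcal D\cap\mathbb R^q$ to $\mathcal D$;*

*(ii) $\sup_{x\in\mathcal D}|h_k(x)-x-a|\to0$ in probability.*

*Then $h_k(\xi_k)\to\xi+a$ in total variation.*

**Proof.** By conditioning and passing to subsequences, we may take $h_k$ deterministic. Maps do not increase total variation. We may therefore replace $\xi_k$ by $\xi$ and assume that its density is continuous with compact support.

Cauchy's estimates show that the derivative of $h_k$ tends to the identity uniformly on bounded sets. On any fixed ball, $h_k$ is then eventually a diffeomorphism onto its image. The change of variables formula gives pointwise convergence of the densities, and Scheffé's lemma applies. □

**A reduction to $L\times L$ matrices.** Say that a pair $(A',N')$ *represents* $x\in\mathbb R^{L\times n}$ if, for some orthogonal matrix $\mathsf O$,

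$$x\Phi=\mathsf OA',\qquad x(1-\Phi\Phi^\top)x^\top=\mathsf ON'\mathsf O^\top .$$

Such a pair determines the orbit of $x$ under orthogonal transformations on the left and orthogonal transformations on the right that fix $\Phi$. The laws of $X$ and $X^*$ are invariant under this group. Each is therefore recovered from any representing pair by drawing a uniform point of the orbit.

Hence $d_{\rm TV}(X^*,X)$ is at most the distance between the laws of any two representing pairs. Equality holds when both pairs are the same function of the matrix they represent.

Let $U_0$ be an orthonormal basis of the column space of $\Psi$, chosen as a function of $\Psi$. Put $Y_1=Y\Phi$ and $Y_2=Y\Phi_\perp$, where $(\Phi,\Phi_\perp)$ is orthogonal. Define

$$A_0=U_0^\top Y_1=U_0^\top\Psi+\zeta,\quad V_0=Y_1^\top Y_1-A_0^\top A_0,\quad A=(1+A_0^{-\top}V_0A_0^{-1})^{1/2}A_0. \tag{A.1}$$

Here $\zeta$ is standard Gaussian, $V_0\sim\mathcal W_L(m)$, and $\Psi,\zeta,V_0,Y_2$ are independent. The matrix $X$ is represented by $A_0$ and an independent $\mathcal W_L(n-L)$ matrix.

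Since $A^\top A=Y_1^\top Y_1$, the matrix $U_1=Y_1A^{-1}$ has orthonormal columns. Complete it to an orthogonal matrix $(U_1,U_2)$ depending only on $(\Psi,Y_1)$. After a rotation of its last $n-L$ columns, $(U_1,U_2)^\top(Y_1,Y_2)$ becomes

$$\begin{pmatrix}A&R&0\\0&Z_1&Z_2\end{pmatrix}. \tag{A.2}$$

The matrix $R$ is symmetric positive definite, with $R^2\sim\mathcal W_L(n-L)$. The matrices $Z_1,Z_2$ are standard Gaussian of sizes $m\times L$ and $m\times(n-2L)$. These three are independent of each other and of $(\Psi,Y_1)$. This is the beginning of the band reduction used in [6].

Put $W=Z_1Z_1^\top+Z_2Z_2^\top-n$. Consider the bounds

$$\begin{gathered}A^{-1}=O\{(I\theta)^{-1/2}\},\qquad R=O(\sqrt n),\qquad R^2=n+O(\sqrt n),\\ Z_1^\top Z_1=I+O(\sqrt I),\qquad W=O(I+\sqrt{In}),\qquad Z_1^\top WZ_1=O(I^2+I\sqrt n).\end{gathered} \tag{A.3}$$

All but the first hold in probability. For $W$, use (F1). For the last bound, note that given $Z_1$ the matrix $Z_1^\top Z_2Z_2^\top Z_1$ is Wishart with $n-2L$ degrees of freedom and scale $Z_1^\top Z_1$.

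**Lemma A.2.** *Suppose that $\ell=\ell(\theta)\to0$, and put $\eta=\ell+I^{-1/2}+n^{-1/2}$. Let $Z_1$ be real, and let $A$, $R=R^\top$ and $W=W^\top$ be complex matrices satisfying (A.3). There are holomorphic functions $S=1+O(\ell)$, $M=1+O(\ell)$ and $N$ of $(A,R,W)$ such that, with $A^*=MS^{-1/2}A$,*

$$A^{*\top}A^*=A^\top A-(1+\omega)I-In(A^\top A)^{-1}+O(\eta n/\theta), \tag{A.4}$$

$$N=R^2+(1-\omega)In(AA^\top)^{-1}+O(\eta n/\theta+\ell\sqrt n). \tag{A.5}$$

*For real data of the form (A.2), the pair $(A^*,N)$ represents $X^*$.*

**Proof.** Put $H=(AA^\top)^{-1}$, so that $H=O\{1/(I\theta)\}$. We shall use

$$\|W\|\|H\|=O(\sqrt\ell),\qquad \sqrt n\,\|H\|=O(\sqrt{\ell/I}),\qquad In\|H\|^2=O(\ell),\qquad \sqrt{\ell/I}\le\eta .$$

Following the Riccati approach of [24], we seek an invariant subspace of the inner product matrix of (A.2), spanned by the columns of $\binom1F$. The condition is

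$$Z_1R+(n+W)F=F(AA^\top+R^2+RZ_1^\top F).$$

With $F=BH$, it reads

$$B=Z_1R+WBH-BH(R^2-n)-BHRZ_1^\top BH .$$

Take a constant $C$ with $\|Z_1R\|\le C\sqrt{In}/2$. On the ball $\|B\|\le C\sqrt{In}$, the last three terms vanish at zero and have Lipschitz constant $O(\sqrt\ell)$. The right side is therefore a contraction of this ball. Its fixed point is a uniform limit of holomorphic iterates, and hence holomorphic.

Substitution gives first $B=Z_1R+O(\sqrt{\ell In})$ and then

$$B=Z_1R+WZ_1RH+O(\eta\sqrt{In}).$$

Together with (A.3), these two expansions yield

$$RZ_1^\top B=In+O(\eta In),\qquad B^\top B=In+O(\eta In),\qquad B^\top WB=O(\eta I^2n\theta). \tag{A.6}$$

Define $S=1+F^\top F$ and

$$J=R^2-n+RZ_1^\top F+F^\top Z_1R+F^\top WF.$$

Then $S=1+O(\ell)$, and (A.6) gives

$$J=R^2-n+2InH+O(\eta n/\theta),\qquad J=O(\sqrt n+n/\theta). \tag{A.7}$$

Next define

$$T=n+S^{-1/2}(AA^\top+J)S^{-1/2},\quad M=\{1-(1+\omega)I(T-n)^{-1}\}^{1/2},\quad N=M(n+S^{-1/2}JS^{-1/2})M.$$

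By (A.7), $A^{-1}JA^{-\top}=O(\ell+\sqrt{\ell/I})=o(1)$. Therefore

$$(T-n)^{-1}=S^{1/2}A^{-\top}(1+A^{-1}JA^{-\top})^{-1}A^{-1}S^{1/2}=H+O\{\eta/(I\theta)\}. \tag{A.8}$$

It follows that $M=1+O(\ell)$. All these square roots are given by convergent power series.

For real data, $(U_1+U_2F)S^{-1/2}$ is an orthonormal basis of an invariant subspace of $YY^\top$, and $YY^\top$ has matrix $T$ in that basis. The eigenvalues of $T$ exceed $n+cI\theta$ for some $c>0$. By interlacing, the $(L+1)$th eigenvalue of $YY^\top$ is at most $n+\|W\|=n+o(I\theta)$. The subspace is thus the leading one, and the condition in Step 3 holds. Regressing (A.2) on this basis gives

$$S^{-1/2}(A,\;R+F^\top Z_1,\;F^\top Z_2).$$

Hence $(A^*,N)$ represents $X^*$.

Since $FA=BA^{-\top}$, we have

$$A^\top A-A^\top S^{-1}A=A^{-1}B^\top(1+FF^\top)^{-1}BA^{-\top}. \tag{A.9}$$

By (A.6), this equals $In(A^\top A)^{-1}+O(\eta n/\theta)$. By (A.8),

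$$A^{*\top}A^*=A^\top S^{-1}A-(1+\omega)I(1+A^{-1}JA^{-\top})^{-1}.$$

Replacing the last inverse by the identity costs $O(\sqrt n/\theta+n/\theta^2)=O(\eta n/\theta)$. This proves (A.4).

Finally, $N=nM^2+J+O(\ell\|J\|)$. Inserting (A.7) and (A.8) proves (A.5). □

**Proof of Proposition 1.** Let $\theta=\min_j\theta_j$. The Cauchy–Schwarz inequality gives $\nu\sum_j\ell(\theta_j)^2\le\rho^2$. Thus $\ell=\ell(\theta)\to0$ and $\eta=O(\nu^{-1/2})$. Since $n/(\nu\theta^2)\le\ell^2+\ell$, we obtain

$$\frac{\eta\sqrt n}\theta\to0,\qquad \frac{\eta n}{\sqrt I\,\theta^2}\le\frac{\eta\sqrt n}\theta\sqrt\ell\to0 . \tag{A.10}$$

If $x\Phi$ is invertible, polar decomposition gives unique symmetric matrices $\alpha(x),\beta(x)$ such that $x$ is represented by

$$\big(\{I+\sqrt I\,\alpha(x)\}^{1/2}\Theta^{1/2},\;n+\sqrt n\,\beta(x)\big). \tag{A.11}$$

Write $\Psi=G\Theta^{1/2}$ and take $U_0=G(G^\top G)^{-1/2}$. Define $\alpha,\beta$ by $G^\top G=I+\sqrt I\alpha$ and $R^2=n+\sqrt n\beta$. By (F2), $(\alpha,\beta)$ converges in total variation to two independent copies of $\mathcal G$. It is independent of $(\zeta,V_0,Z_1,Z_2)$.

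Hold the latter variables fixed, and let $(\alpha,\beta)$ range over a bounded set of complex symmetric matrices. All estimates below are uniform on this set. From $A_0=(I+\sqrt I\alpha)^{1/2}\Theta^{1/2}+\zeta$ and (A.1),

$$A=\sqrt I\{1+O_p(\eta)\}\Theta^{1/2},\qquad \alpha(X)=\alpha+O_p(\theta^{-1/2}). \tag{A.12}$$

Thus Lemma A.2 applies. Recall that $A^\top A=A_0^\top A_0+V_0$, where $V_0=I+O_p(\sqrt I)$. Combining (A.4), (A.10) and (A.12) gives

$$\alpha(X^*)=\alpha-\sqrt I\{\omega\Theta^{-1}+(n/I)\Theta^{-2}\}+o_p(1). \tag{A.13}$$

The matrix $\widetilde A=A^*\Theta^{-1/2}/\sqrt I$ is $1+o_p(1)$. Its polar factor $\mathsf O=\widetilde A(\widetilde A^\top\widetilde A)^{-1/2}$ is therefore holomorphic and equal to $1+o_p(1)$. By (A.5), (A.10), (A.12) and the boundedness of $\rho$,

$$\beta(X^*)=n^{-1/2}\mathsf O^\top(N-n)\mathsf O=\beta+(1-\omega)\sqrt n\,\Theta^{-1}+o_p(1). \tag{A.14}$$

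Lemma A.1 now shows that $(\alpha(X^*),\beta(X^*))$ converges in total variation to two independent copies of $\mathcal G$, shifted by diagonal matrices. The squared entries of the shifts sum to $\lim\rho^2$.

The same lemma applies to $\alpha(X)$ with no shift. Moreover, $\beta(X)$ is independent of $\alpha(X)$ and distributed as $\beta$. The diagonal variances of $\mathcal G$ equal 2, so the two Gaussian limits are at Mahalanobis distance $\lim\rho/\sqrt2$. Their total variation distance is $\lim\operatorname{erf}(\rho/4)$. □

**Proof of Theorem 1.** The experiments are nested, so $\Delta(\mathcal P,\mathcal F)$ dominates the other two distances. It suffices to bound it from above and the other two from below.

*Step 1: Upper bound for known $\sigma$.* We may assume that $\kappa$ is bounded, since every distance is at most one. For the choice (5), expanding (4) gives

$$\rho^2=\nu\sum_j\ell(\theta_j)^2+\nu\sum_j\frac n{I\theta_j^4}.$$

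The first term is at most $\kappa^2$. The second is at most $\nu\sum_j\ell(\theta_j)^3\le\kappa^3/\sqrt\nu\to0$. Proposition 1 and the sufficiency of $X$ give $\Delta(\mathcal P,\mathcal F)\le\operatorname{erf}(\kappa/4)+o(1)$.

*Step 2: Unknown $\sigma$.* We must also simulate the residual sum of squares, which is $\chi^2_{mn}$ and independent of $X$. We output $mn\widehat\sigma^2$.

Put $k=m(n-2L)$ and define $u$ by $\|Z_2\|_F^2=k+\sqrt{2k}\,u$. Then $Z_2=(1+u\sqrt{2/k})^{1/2}\bar Z_2$, where $\bar Z_2$ is independent of $u$. Repeat the proof of Proposition 1 with the coordinates $(\alpha,\beta,u)$, holding $\bar Z_2$ fixed. As $u$ ranges over a bounded complex set, $W$ changes by $O_p(\sqrt I+\sqrt n)$. Hence (A.3) persists.

The matrix $T$ is similar to $AA^\top+R^2+RZ_1^\top F$. Therefore

$$\|Y\|_F^2-\operatorname{tr}T=\|Z_1\|_F^2+\|Z_2\|_F^2-\operatorname{tr}(RZ_1^\top F)=m(n-L)+\sqrt{2k}\,u+O_p(\sqrt I+n/\theta).$$

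The remainder is holomorphic and $o_p(\sqrt{In})$. It follows that

$$(mn\widehat\sigma^2-mn)/\sqrt{2mn}=u+o_p(1),\qquad \widehat\sigma^2=1+O_p\{(In)^{-1/2}\}.$$

Using $\widehat\sigma^2$ in (3) has two effects. It changes $J$ by $O_p(\sqrt n)$ inside the inverse in (A.8), where only the bound on $J$ was used. It also multiplies $(1+\omega)I$ by $\widehat\sigma^2$. This leaves (A.5) valid and adds $O_p(\sqrt{I/n})$ to (A.4), which is negligible in (A.13).

Lemma A.1 gives the same two limits as before, each with one more independent standard normal coordinate. The upper bound follows.

*Step 3: The angle statistic.* For the lower bounds we restrict the parameter set to $\sigma=1$ and $\theta_j=\vartheta_j$. We may assume that $\kappa$ has a finite positive limit, again denoted by $\kappa$. Indeed, the case $\kappa\to0$ is trivial. If $\kappa\to\infty$, raising the $\vartheta_j$ gives a subexperiment with any prescribed finite value.

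Let $\theta=\min_j\theta_j$ and $\Lambda=\lim\operatorname{diag}\{\sqrt\nu\,\ell(\theta_j)\}$. Give $\Phi$ the uniform prior. Write $P_x$ for the projector onto the row space of $x$. When $x\Phi$ is invertible, put

$$Q(x)=(\Phi^\top P_x\Phi)^{-1}-1,\qquad \Xi(x)=\sqrt\nu\,\{(I/n)\Theta^{1/2}Q(x)\Theta^{1/2}-1\}.$$

In the coordinates (A.11),

$$(I/n)\Theta^{1/2}Q(x)\Theta^{1/2}=\{1+\alpha(x)/\sqrt I\}^{-1/2}\{1+\beta(x)/\sqrt n\}\{1+\alpha(x)/\sqrt I\}^{-1/2}.$$

The matrices $\widehat X$ and $X^*$ have the same row space with probability tending to one. Since $\nu/I+\nu/n=1$, equations (A.12)–(A.14) give

$$\Xi(X)\rightsquigarrow\mathcal G,\qquad \Xi(\widehat X)\rightsquigarrow\mathcal G+\Lambda. \tag{A.15}$$

Moreover, $\operatorname{tr}(\Lambda\mathcal G)\sim\mathcal N(0,2\kappa^2)$. Abbreviate $\widehat P=P_{\widehat X}$ and $\widehat Q=Q(\widehat X)$.

*Step 4: Other directions contain little signal.* Let $P'$ be any projector of rank at most $L$ that is orthogonal to $\widehat P$ and computed from $Y$ and independent randomness. We claim that, uniformly over this choice,

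$$\Theta^{1/2}\Phi^\top P'\Phi\,\Theta^{1/2}=O_p(1/I). \tag{A.16}$$

The proof integrates by parts on the orthogonal group; see [26] for a related use of group invariance in lower bounds for PCA.

Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $Y^\top Y$, with eigenvalues $t_1\ge\dots\ge t_n$. Put $f_k=\Phi^\top e_k$ and $\Pi=\Theta(1+\Theta)^{-1}$. Given $Y$, the matrix with rows $f_k^\top$ has density proportional to

$$\exp\Big(\frac12\sum_kt_kf_k^\top\Pi f_k\Big)$$

with respect to the uniform law.

If $n\le4I$, regard $\{L+1,\dots,n\}$ as a single block. Otherwise divide it into the blocks $\{L+1,\dots,I\}$ and $\{I+1,\dots,n\}$. Let $\mathcal A$ be the event that, for each block $\mathcal B$ and each $j$,

$$\sum_{k\in\mathcal B}f_{kj}^2\le\frac{C|\mathcal B|}{I\theta_j},\qquad \max_{k,l\in\mathcal B}|t_k-t_l|\le C(I+\sqrt{In}). \tag{A.17}$$

For large $C$, this event eventually has probability arbitrarily close to one. The second bound follows from $t_{L+1}\le n+\|W\|$ and, when $n>4I$, from $YY^\top\succeq Y_2Y_2^\top$ and (F1). For the first bound, (A.15) gives

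$$\sum_{k>L}f_{kj}^2\le\widehat Q_{jj}=O_p\{n/(I\theta_j)\}.$$

This settles every block except $\{L+1,\dots,I\}$ in the case $n>4I$. On that block, (F1) gives $t_k\ge cn$ with probability tending to one. By (A.9) and (A.12),

$$\sum_{k>L}t_kf_{kj}^2=(A^\top A-A^\top S^{-1}A)_{jj}\le\|B\|^2\{(A^\top A)^{-1}\}_{jj}=O_p(n/\theta_j),$$

which settles that block too.

Write $\langle g\rangle=\mathrm E(g\mathbf 1_{\mathcal A}\mid Y)$. Rotating two rows $k,l$ of the same block preserves both the uniform law and $\mathcal A$. Differentiating the integral of $f_{kj}f_{lj}$ times the density along this rotation gives

$$\langle f_{kj}^2\rangle=\langle f_{lj}^2\rangle+(t_k-t_l)\langle f_{kj}f_{lj}\,f_k^\top\Pi f_l\rangle .$$

Fix $k>L$ and put $w=\max_jI\theta_j\langle f_{kj}^2\rangle$. Average the identity over the indices $l$ in the block of $k$. Since $\Pi$ is diagonal with entries in $(0,1)$, the Cauchy–Schwarz inequality and (A.17) give

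$$w\le C+C^2L\,\frac{I+\sqrt{In}}{I\theta}\,w .$$

The coefficient of $w$ on the right is $O(\sqrt{\ell(\theta)})$. Thus eventually $w\le2C$ for every $k>L$.

Changing the sign of one row shows that $\langle f_{kj}f_{lj}\rangle=0$ for $k\ne l$. Hence

$$\mathrm E\{(\Phi^\top P'\Phi)_{jj}\mathbf 1_{\mathcal A}\mid Y,P'\}=\sum_{k>L}e_k^\top P'e_k\,\langle f_{kj}^2\rangle\le\frac{2CL}{I\theta_j}.$$

Markov's inequality proves (A.16).

*Step 5: Lower bound for $\Delta(\mathcal E,\mathcal F)$.* Let $x\in\mathbb R^{L\times n}$ be the output of any kernel applied to $Y$. Let $P'$ project onto the image of its row space under $1-\widehat P$. Then $P_x\preceq\widehat P+P'$.

For $D\succ0$ and $D'\succeq0$ we have $(D+D')^{-1}\succeq D^{-1}-D^{-1}D'D^{-1}$. Thus, whenever $Q(x)$ is defined,

$$Q(x)\succeq\widehat Q-(1+\widehat Q)\Phi^\top P'\Phi(1+\widehat Q).$$

By (A.15), $\Theta^{1/2}(1+\widehat Q)\Theta^{-1/2}=O_p\{1+n/(I\theta)\}$. Together with (A.16), this yields

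$$\Xi(x)\succeq\Xi(\widehat X)-O_p\Big\{\frac{\sqrt\nu}n\Big(1+\frac n{I\theta}\Big)^2\Big\}=\Xi(\widehat X)-o_p(1).$$

Consider the event that $\Xi$ is defined and $\operatorname{tr}(\Lambda\Xi)\le\kappa^2/2$. For $X$, its probability tends to $\{1+\operatorname{erf}(\kappa/4)\}/2$. For $x$, its probability averaged over the prior is at most $\{1-\operatorname{erf}(\kappa/4)\}/2+o(1)$. Every kernel therefore has error at least $\operatorname{erf}(\kappa/4)-o(1)$ at some $\Phi$.

*Step 6: Lower bound for $\Delta(\mathcal P,\mathcal E)$.* Let $n/I\to\infty$, so that $\nu/I\to1$. For $y\in\mathbb R^{I\times n}$ put

$$\Xi'(y)=I^{-1/2}\Big[\Theta^{-1/2}\big[(n-I)\{\Phi^\top(1-P_y)\Phi\}^{-1}-n\big]\Theta^{-1/2}-I\Big]$$

whenever the inverse exists.

For the actual data, the Woodbury identity and (F3) give

$$\{\Phi^\top(1-P_Y)\Phi\}^{-1}=1+Y_1^\top(Y_2Y_2^\top)^{-1}Y_1=1+\frac{A^\top\{1+O_p(n^{-1/2})\}A}{n-I}.$$

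By (A.1) and (A.12), it follows that $\Xi'(Y)=\alpha+o_p(1)\rightsquigarrow\mathcal G$.

Now let $y$ be the output of any kernel applied to the observation in $\mathcal P$. Choose a projector $P'$ of rank $I$, orthogonal to $\widehat P$, such that $P_y\preceq\widehat P+P'$.

Given the observation and $y$, the law of $\Phi$ is invariant under orthogonal maps that fix the range of $\widehat P$ pointwise. Therefore

$$(1-\widehat P)\Phi=\Omega(1+\widehat Q^{-1})^{-1/2},$$

where $\Omega$ is a uniform orthonormal frame in the range of $1-\widehat P$. Writing $\Omega$ as the polar factor of a Gaussian matrix shows that $\Omega^\top P'\Omega=I/n+O_p(\sqrt I/n)$. Consequently, for a scalar $e=O_p(\sqrt I/n)$,

$$(n-I)\{\Phi^\top(1-P_y)\Phi\}^{-1}\preceq n(1+e)(1+\widehat Q^{-1}).$$

Since $n\Theta^{-1/2}\widehat Q^{-1}\Theta^{-1/2}=I\{1+\Xi(\widehat X)/\sqrt\nu\}^{-1}$, we conclude that

$$\Xi'(y)\preceq-\Xi(\widehat X)+o_p(1).$$

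By (A.15), the event $\operatorname{tr}(\Lambda\Xi')\ge-\kappa^2/2$ separates the laws of $Y$ and $y$ by at least $\operatorname{erf}(\kappa/4)-o(1)$, on average over the prior. □

**Proof of Theorem 2.** Put $p=r/d$.

*Sufficiency.* Suppose that $\vartheta/\vartheta_*\to\infty$. We choose $(\omega,K)$ in one of two ways.

(i) If $\vartheta_*=I^{1/2}$, take $\omega=1$ and $K=\min(n,\lceil\vartheta\rceil)$.

(ii) Otherwise, take $\omega=0$ and $K=\min\{n,\lceil(I\vartheta)^{1/(2p+1)}\rceil\}$.

In both cases $K\to\infty$ and $K=o(\vartheta^2)$.

In the basis $b_k$, split $\Phi$ into its first $K$ rows $\Phi_h$ and its remaining rows $\Phi_t$. By (C2), $\Phi_t=O(K^{-p})$. Diagonalize $\Phi_h\Theta\Phi_h^\top=\Phi'\Theta'\Phi'^\top$, and put

$$\Psi'=\Psi\Phi_h^\top\Phi',\qquad \Gamma=(\Phi_h^\top\Phi')^{-1}\Phi_t^\top=O(K^{-p}).$$

The two parts of the signal are $\Psi'\Phi'^\top$ and $\Psi'\Gamma$. The loadings $\Psi'$ are Gaussian and have the same column space as $\Psi$. Eventually $\Theta'\succeq\vartheta/2$.

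For the first $K$ columns, the quantity (4) tends to zero in both cases. Proposition 1 gives $d_{\rm TV}(X_h^*,X_h)\to0$, where the subscript denotes those columns. If $K=n$ we are done, so assume that $K<n$.

The other columns of the output and of $X$ are $\widehat U^\top\Psi'\Gamma+Z'$ and $U^\top\Psi'\Gamma+Z'$, respectively. In each case $Z'$ is standard Gaussian and independent of the first $K$ columns and of the term added to it.

Compare each law with the image of its first $K$ columns under the same kernel $x\mapsto(x,x\Phi'\Gamma+Z')$. A shift $D$ of a standard Gaussian matrix costs at most $\min(1,\|D\|_F)$ in total variation. It therefore suffices to prove

$$(X_h\Phi'-U^\top\Psi')\Gamma=o_p(1),\qquad (X_h^*\Phi'-\widehat U^\top\Psi')\Gamma=o_p(1). \tag{A.18}$$

The first relation is immediate, because $X_h\Phi'-U^\top\Psi'$ is an $L\times L$ standard Gaussian matrix.

For the second, apply the notation of Lemma A.2 to the first $K$ columns, with $\theta=\vartheta$. Here $\ell=O(1/\vartheta+1/I)$. Put $E_1=Y_1-\Psi'$. Up to a rotation on the left,

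$$X_h^*\Phi'-\widehat U^\top\Psi'=(M-1)S^{-1/2}A+S^{-1/2}(U_1^\top E_1+F^\top U_2^\top E_1).$$

Using $M-1=(M+1)^{-1}(M^2-1)$ and the exact expression in (A.8), we get

$$(M-1)S^{-1/2}A=-\tfrac12(1+\omega)IA^{-\top}+O_p\{(\vartheta^{-1}+I^{-1})\sqrt{I/\vartheta}\}.$$

Also,

$$U_1^\top E_1=A^{-\top}(A_0^\top\zeta+V_0)=IA^{-\top}+O_p(1),\qquad F^\top U_2^\top E_1=O_p(\sqrt K/\vartheta)=o_p(1).$$

Adding these terms gives

$$X_h^*\Phi'-\widehat U^\top\Psi'=O_p\{1+(1-\omega+\vartheta^{-1})\sqrt{I/\vartheta}\}.$$

In case (i) this is $O_p(1)$. In case (ii) we have $(I/\vartheta)K^{-2p}\le K/\vartheta^2\to0$. Thus (A.18) holds in both cases.

*Necessity.* First take $\vartheta=a\vartheta_*$ for a fixed $a>0$. Choose $c\in(0,1)$ with $3c/a<C_0-L^{2p}$, and put $K=\lfloor c\vartheta_*^2\rfloor$. For $v$ in the span of $b_{L+1},\dots,b_{L+K}$, consider the submodel

$$Y=\sqrt\vartheta\sum_{j=1}^LG_jb_j^\top+I^{-1/2}G_Lv^\top+E,$$

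where the $G_j$ are independent standard normal vectors.

Give $v$ the standard normal prior. Then $\|v\|^2\le2K$ with probability tending to one. On this event the parameter eventually satisfies (C2), because

$$K^{2p+1}/(I\vartheta)\le(c/a)\,\vartheta_*^{4p+1}/I\le c/a .$$

In $\mathcal E$, condition on $y=Yb_L$, whose law does not depend on $v$. The $K$ columns containing $v$ have conditional mean $I^{-1/2}\sqrt\vartheta\,(1+\vartheta)^{-1}yv^\top$. Their rows are independent, with covariance $1+vv^\top/\{I(1+\vartheta)\}$. All other columns are independent of these and have laws free of $v$.

For $\|v\|^2\le2K$, replacing this covariance by the identity costs at most $K^2/(I\vartheta^2)\le c^2/a^2$ in Kullback–Leibler divergence. It therefore costs at most $c/a$ in total variation.

After the replacement, the posterior of $v$ is spherical normal. By (F4), the squared error of any estimator of $v$ is stochastically at least

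$$\frac{\chi_K^2}{1+\vartheta(1+\vartheta)^{-1}\chi_I^2/I}=\frac{\chi_K^2}2\Big\{1-\frac{\chi_I^2/I-1}2+\frac1{2\vartheta}+O_p(\vartheta^{-2}+I^{-1})\Big\}, \tag{A.19}$$

where the two chi-squared variables are independent.

In $\mathcal F$, put $x=Xb_L$, and let $X_v$ consist of the $K$ columns containing $v$. Use the estimator $\widehat v=X_v^\top x/(2\|x\|)$. Then $\widehat v=(gv+z)/2$, where $g,v,z$ are independent, $z$ is standard normal and $g=\|G_L\|/\sqrt I+O_p(1/I)$. Its squared error has the law of

$$\{(1-g/2)^2+1/4\}\chi_K^2=\frac{\chi_K^2}2\Big\{1-\frac{\chi_I^2/I-1}2+O_p(I^{-1})\Big\}. \tag{A.20}$$

Center (A.19) and (A.20) at $K/2$ and divide by $\sqrt{K/2}$. Both are asymptotically normal, with common variance $1+\lim K/(4I)\le5/4$. Their means are $\sqrt{c/8}/a$ and $0$. Use the zero-one loss which asks whether the standardized error exceeds the midpoint of these means. This gives

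$$\liminf\Delta(\mathcal E,\mathcal F)\ge\operatorname{erf}\{\sqrt c/(9a)\}-c/a.$$

For each $a$, the right side is positive when $c$ is small enough. With $c=a^{3/2}$, it tends to one as $a\to0$. The parameter set grows when $\vartheta$ decreases, so both remaining assertions follow. □

**Proof of Theorem 3.** Use the coordinates $(\zeta,\beta)$, where $R^2=n+\sqrt n\beta$, and hold $(V_0,Z_1,Z_2)$ fixed. The assumptions give

$$\ell(\vartheta)\to0,\qquad n/\vartheta=o(\sqrt n),\qquad n/\vartheta=o(\sqrt{I\vartheta}).$$

Lemma A.2 applies with $\theta=\vartheta$ and $\eta=O(1)$, uniformly for $(\zeta,\beta)$ in a bounded complex set. It yields

$$D:=A^{*\top}A^*-A_0^\top A_0=O_p(\sqrt I+n/\vartheta)=o_p(\sqrt{I\vartheta}),\qquad N=R^2+o_p(\sqrt n).$$

Put $D'=A_0^{-\top}DA_0^{-1}$ and $A'=(1+D')^{1/2}A_0$. Then $A'^\top A'=A^{*\top}A^*$, and

$$A'-A_0=\{(1+D')^{1/2}+1\}^{-1}A_0^{-\top}D=o_p(1).$$

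The matrix

$$\mathsf O=A^*A'^{-1}=MS^{-1/2}(1+A_0^{-\top}V_0A_0^{-1})^{1/2}(1+D')^{-1/2}$$

is holomorphic, equals $1+o_p(1)$, and is orthogonal for real arguments. Hence $X^*$ is represented by

$$\big(A',\;n+\mathsf O^\top(N-n)\mathsf O\big)=\big(U_0^\top\Psi+\zeta+o_p(1),\;n+\sqrt n\{\beta+o_p(1)\}\big),$$

with holomorphic remainders. By Lemma A.1, this pair is at total variation distance $o(1)$ from $(A_0,R^2)$. The latter has the law of a representing pair for $X$. □

**Proof of Corollary 1.** Condition on the loadings and apply Theorem 3 with $\vartheta$ proportional to $n$. Step 3 preserves the eigenvectors of $\widehat X^\top\widehat X$. It also preserves their order, since $t\mapsto t\{1-I/(t-n)\}$ is increasing for $t>n+I$. This proves (a).

For (b), note that $Y^\top Y$ is the sum of $X^\top X$ and an independent $\mathcal W_n(I-L)$ matrix. Adding a fresh copy of that Wishart matrix to $X^{*\top}X^*$ simulates $Y^\top Y$ with error at most $d_{\rm TV}(X^*,X)$. □

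## References

[1] A.A. Amini, M.J. Wainwright, Sampled forms of functional PCA in reproducing kernel Hilbert spaces, Ann. Statist. 40 (2012) 2483–2510.

[2] T.W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170–176.

[3] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant, On the statistical complexity of sample amplification, Ann. Statist. 52 (2024).

[4] J. Bai, Inferential theory for factor models of large dimensions, Econometrica 71 (2003) 135–171.

[5] Z. Bao, X. Ding, J. Wang, K. Wang, Statistical inference for principal components of spiked covariance matrices, Ann. Statist. 50 (2022) 1144–1169.

[6] A. Bloemendal, B. Virág, Limits of spiked random matrices II, Ann. Probab. 44 (2016) 2726–2769.

[7] N. Bourarach, F. Picard, V. Rivoirard, A. Roche, Minimax estimation of functional principal components from noisy discretized functional data: The case of smooth processes, 2026, arXiv:2605.06417.

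[8] L.D. Brown, M.G. Low, Asymptotic equivalence of nonparametric regression and white noise, Ann. Statist. 24 (1996) 2384–2398.

[9] S. Bubeck, J. Ding, R. Eldan, M.Z. Rácz, Testing for high-dimensional geometry in random graphs, Random Structures Algorithms 49 (2016) 503–532.

[10] T.T. Cai, Z. Ma, Y. Wu, Sparse PCA: Optimal rates and adaptive estimation, Ann. Statist. 41 (2013) 3074–3110.

[11] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[12] Yu.A. Davydov, M.A. Lifshits, N.V. Smorodina, Local Properties of Distributions of Stochastic Functionals, American Mathematical Society, Providence, 1998.

[13] P. Hall, H.-G. Müller, J.-L. Wang, Properties of principal component methods for functional and longitudinal data analysis, Ann. Statist. 34 (2006) 1493–1517.

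[14] M. Jirak, M. Wahl, Quantitative limit theorems and bootstrap approximations for empirical spectral projectors, 2022, arXiv:2208.12871.

[15] A. Kneip, K.J. Utikal, Inference for density families using functional principal component analysis, J. Amer. Statist. Assoc. 96 (2001) 519–542.

[16] V. Koltchinskii, K. Lounici, Normal approximation and concentration of spectral projectors of sample covariance, Ann. Statist. 45 (2017) 121–157.

[17] L. Le Cam, Asymptotic Methods in Statistical Decision Theory, Springer, New York, 1986.

[18] Y. Li, C. Huang, W.K. Härdle, Spatial functional principal component analysis with applications to brain image data, J. Multivariate Anal. 170 (2019) 263–274.

[19] A. Meister, Asymptotic equivalence of functional linear regression and a white noise inverse problem, Ann. Statist. 39 (2011) 1471–1495.

[20] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, New York, 1982.

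[21] M. Nussbaum, Asymptotic equivalence of density estimation and Gaussian white noise, Ann. Statist. 24 (1996) 2399–2430.

[22] D. Paul, Asymptotics of sample eigenstructure for a large dimensional spiked covariance model, Statist. Sinica 17 (2007) 1617–1642.

[23] M. Reiß, Asymptotic equivalence for nonparametric regression with multivariate and random design, Ann. Statist. 36 (2008) 1957–1982.

[24] G.W. Stewart, Error and perturbation bounds for subspaces associated with certain eigenvalue problems, SIAM Rev. 15 (1973) 727–764.

[25] E.N. Torgersen, Comparison of translation experiments, Ann. Math. Statist. 43 (1972) 1383–1399.

[26] M. Wahl, Lower bounds for invariant statistical models with applications to principal component analysis, Ann. Inst. Henri Poincaré Probab. Stat. 58 (2022) 1565–1589.

[27] S. Yan, F. Yao, Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond, 2026, arXiv:2611.24228.

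[28] V. Zipunnikov, B. Caffo, D.M. Yousem, C. Davatzikos, B.S. Schwartz, C. Crainiceanu, Functional principal component model for high-dimensional brain imaging, NeuroImage 58 (2011) 772–784.
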